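\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\sB}{\mathsf B}

\title{A Complete Graphical Criterion for Local Full-Law Identification\\
with Shared and Dependent Proxies of Categorical Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study directed acyclic graphs with any number of categorical latent variables. Latent variables may share children and edges between observed variables are arbitrary; we require that adjacent latent variables have the same observed parents. We give a polynomial-time graphical criterion that is necessary and sufficient for each of two properties to hold for all numbers of latent states, one state being allowed. First, with continuous observed variables, there is an open dense set of positive laws at which the full-data law is locally identified and every full-data influence function has an observed-data counterpart. Second, for all sufficiently large finite observed supports, a generic full-data law is determined up to finitely many alternatives. The criterion involves at most two latent variables at a time, and checking one at a time is not enough. At the laws just described, we obtain multiply robust estimating equations and, under conditions on nuisance estimation, efficient estimators.
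\end{abstract}

\section{Introduction}

In many studies a treatment, outcome or confounder is seen only through observed variables associated with it, called proxies. If the joint law of the latent and observed variables (the full-data law) can be recovered, so can every target defined from it. The usual route relies on three conditionally independent proxies \citep{kruskal,hs,amr,kp}. \citet{guo} extend this route to several latent variables. Building on \citet{zhou}, and in overlap with \citet{egami}, they also convert full-data influence functions into observed-data ones when the latent variables are categorical.

In their conditions each latent variable has its own three proxies, and the latent variables are independent given the remaining observed variables. These conditions are only sufficient. They do not cover proxies that respond to several latent variables or that affect one another. This raises the question of exactly which graphs allow the full-data law to be recovered and every influence function to be converted. \citet{arsv} asked for graphical rules for identification in discrete networks, after classifying the binary networks with up to four observed variables and one latent parent of them all.

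Related results treat either a single latent variable or restricted edges among the proxies. \citet{sv} characterize local identification in undirected models with one binary latent variable. \citet{acs} find the dimensions of two-component mixtures of decomposable models. \citet{hushum} and \citet{gordon} give sufficient conditions for dynamic models and for mixtures of sparse networks. \citet{gudunson} and \citet{leegu} allow shared proxies that are conditionally independent given the latent variables. For missing data graphs, a complete full-law criterion is due to \citet{nabi}. We know of no published necessary and sufficient criterion that allows both shared proxies and arbitrary edges between observed variables.

We give such a criterion for categorical latent variables, assuming that adjacent latent variables have the same observed parents. It characterizes the graphs in which, for all numbers of latent states and for continuous or sufficiently fine observed variables, a typical law is locally identified and admits the conversion of every influence function. Shared proxies create a kind of failure that no single latent variable displays: two latent variables may each be identified in the absence of the other, and yet not be identified together. Our main theorem shows that nothing new happens with three or more.

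Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:id} states the criterion and the main theorems, Section~\ref{sec:dags} applies them to examples, and Section~\ref{sec:if} treats estimation. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $\cG(\vec H,\vec O)$ be a directed acyclic graph (DAG) with latent variables $\vec H$ and observed variables $\vec O$. Each $H\in\vec H$ has a known number $K_H\ge1$ of states, and we write $\vec K=(K_H)$. An observed variable is either \emph{finite}, with at least two values and counting measure, or \emph{continuous}, with values in $[0,1)$ and Lebesgue measure.

A parameter $\theta=(f_V)$ lists the conditional density of each variable given its parents. The full-data law has density $\prod_Vf_V$. The observed-data law has density
\[
p_\theta(x)=\sum_{\vec h}\prod_Vf_V(x,\vec h).
\]
A \emph{step parameter} is a strictly positive $\theta$ that is constant on the cells of a grid, where each continuous variable is cut into equal dyadic intervals. The model $\Theta$ consists of the uniform limits of step parameters that are bounded away from zero, with the supremum norm. It contains every $\theta$ whose densities are uniformly continuous and bounded away from zero. If all variables are finite, $\Theta$ is the set of all positive probability tables, and \emph{generic} means outside a proper algebraic subset.

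\subsection{Scores and Influence Functions}

Let $\cT$ be the Hilbert space of lists $\delta=(\delta_V)$, where $\delta_V$ is a square-integrable function of $V$ and its parents that integrates to zero over $V$. The full-data score in direction $\delta$ is $s=\sum_V\delta_V/f_V$. The derivative of the observed-data law is
\[
D_\theta\delta=\sum_{\vec h}\sum_V\delta_V\prod_{V'\ne V}f_{V'}=p_\theta\,\mathbb E_\theta[s\mid\vec O].
\]

\begin{definition}[Observed-data counterpart]
Let $\phi(\vec H,\vec O)$ be square-integrable with mean zero. An observed-data counterpart of $\phi$ is a square-integrable, mean-zero $\varphi(\vec O)$ with $\mathbb E_\theta[(\varphi-\phi)s]=0$ for every score $s$.
\end{definition}

If $\phi$ is a full-data influence function for a target, its counterparts are the observed-data influence functions for that target.

\begin{definition}[Regular parameter]
We call $\theta\in\Theta$ regular if, for some $c>0$, $\|D_\theta\delta\|_2\ge c\|\delta\|_2$ for all $\delta\in\cT$.
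\end{definition}

\begin{proposition}\label{prop:reg}
\begin{enumerate}
\item[(a)] A parameter is regular if and only if every square-integrable, mean-zero $\phi$ has an observed-data counterpart.
\item[(b)] The regular parameters form an open set. A regular $\theta$ is locally identified: in some neighborhood of $\theta$, no other parameter has the same observed-data law.
\item[(c)] Suppose that all variables are finite and some parameter is regular. Then a generic $\theta$ is regular, and $\{\theta'\in\Theta:p_{\theta'}=p_\theta\}$ is finite.
\end{enumerate}
\end{proposition}

These facts are standard; part (a) is an instance of the range condition of \citet{vdv}. A proof is provided in Appendix~\ref{app:reg}.

\section{Identification}\label{sec:id}

\subsection{The Criterion}

\begin{assumption}\label{a:graph}
Adjacent latent variables have the same observed parents.
\end{assumption}

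This holds if no two latent variables are adjacent. It also holds if the latent variables follow an arbitrary DAG given a common set of covariates.

A \emph{block} is a connected component of the subgraph on $\vec H$. A \emph{factor} is an observed variable or a block, and $\cN$ is the set of factors. Each factor $t$ has a \emph{scope} $F_t\subseteq\vec O$ and a latent set $\Lambda_t\subseteq\vec H$:
\begin{itemize}
\item if $t$ is observed, $F_t$ consists of $t$ and its observed parents, and $\Lambda_t$ of its latent parents;
\item if $t$ is a block, $F_t$ consists of the observed parents of its members, and $\Lambda_t=t$.
\end{itemize}
By Assumption~\ref{a:graph}, contracting the blocks creates no directed cycle. We fix a topological order of the factors.

Write $u\preceq t$, and say that $u$ is \emph{below} $t$, if $F_u\subseteq F_t$. Let $\cN_H=\{t:H\in\Lambda_t\}$, which consists of the block of $H$ and the observed children of $H$. Members of $\cN_H$ have distinct scopes, and a member strictly below another precedes it. The maximal elements of a subset of $\cN_H$ are its \emph{tops}. When there are exactly two tops, a top is \emph{removable} if it is an observed variable outside the scope of the other. The later of the two is always removable.

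\begin{definition}[Peeling]
A peeling of $H$ is a possibly empty sequence $U=(t_1,\dots,t_m)$ such that, for each $i\le m$, the set $\cN_H\setminus\{t_1,\dots,t_{i-1}\}$ has exactly two tops and $t_i$ is a removable one. A peeling of both $H$ and $H'$ is \emph{common} if $\cN_H\setminus\{t_1,\dots,t_i\}$ and $\cN_{H'}\setminus\{t_1,\dots,t_i\}$ have the same two tops, and no others, for $i=0,\dots,m$. A common peeling is \emph{stuck} if deleting any one removable final top leaves $\cN_H\setminus U$ or $\cN_{H'}\setminus U$ with a single top.
\end{definition}

\begin{definition}[Unobstructed graph]
The graph $\cG$ is unobstructed if every $\cN_H$ has at least two tops and no pair $H,H'$, equal or distinct, has a stuck common peeling. Otherwise it is obstructed.
\end{definition}

The idea is as follows. With two tops, the observed-data law is a product of two matrices, and one can insert an invertible matrix and its inverse between them. Summing out a removable top passes this ambiguity to a smaller model. A third top eliminates it. At a stuck peeling, the ambiguity can be chosen to leave all remaining factors unchanged.

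\subsection{Soundness and Completeness}

\begin{thm}\label{thm:suff}
Suppose that Assumption~\ref{a:graph} holds and $\cG$ is unobstructed. For every $\vec K$ there is an integer $n_0$ such that, if each observed variable is continuous or has at least $n_0$ values, the regular parameters are open and dense in $\Theta$.
\end{thm}

A proof is provided in Appendices~\ref{app:reduce} and~\ref{app:null}. We construct a limiting parameter at which each factor can be varied without disturbing the score of any factor whose scope does not contain its own. A nonzero score that is invisible in the observed data then yields peelings of every length, which is impossible. Bounding a generic rank through a degeneration is a familiar strategy; see \citet{draisma} and \citet{acs}. Summing out childless variables and lifting back is used by \citet{arsv}.

\begin{thm}\label{thm:nec}
Suppose that Assumption~\ref{a:graph} holds and $\cG$ is obstructed. There is a set $L$ of one or two latent variables such that the following hold whenever $K_H\ge2$ for $H\in L$ and $K_H=1$ otherwise.
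\begin{enumerate}
\item[(a)] Let all observed variables be finite. A generic $\theta$ lies on a nonconstant curve of parameters with the same observed-data law, and no parameter is regular. This needs at most one condition on the supports: that a certain observed variable have more values than its observed parents have configurations.
\item[(b)] If all observed variables are continuous, no parameter is regular.
\end{enumerate}
\end{thm}

A proof is provided in Appendix~\ref{app:nec}. Together with Proposition~\ref{prop:reg}, the two theorems give the characterization.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{a:graph}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cG$ is unobstructed.
\item[(ii)] For every $\vec K$, with continuous observed variables, there is an open dense subset of $\Theta$ on which the full-data law is locally identified and every full-data influence function has an observed-data counterpart.
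\item[(iii)] For every $\vec K$, with continuous observed variables, there is at least one $\theta\in\Theta$ at which every full-data influence function has an observed-data counterpart.
\item[(iv)] For every $\vec K$ and all sufficiently large finite observed supports, a generic full-data law is determined by the observed-data law up to finitely many alternatives.
\end{enumerate}
\end{corollary}

\begin{remark}
Some finite ambiguity in (iv) is unavoidable, because latent states can be relabeled. We do not prove that relabelings are the only alternatives. Our value of $n_0$ is very large and has not been optimized. Finally, since $K_H=1$ is allowed, the criterion describes identification that does not rely on another latent variable actually varying. An obstructed graph may be identified for particular $\vec K$.
\end{remark}

\section{Compatible DAGs}\label{sec:dags}

\begin{proposition}\label{prop:three}
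Under Assumption~\ref{a:graph}, one can decide in polynomial time whether $\cG$ is unobstructed. If every $\cN_H$ has at least three tops, then $\cG$ is unobstructed.
\end{proposition}

\begin{proof}
After a common peeling, the remaining members of $\cN_H$ and $\cN_{H'}$ are exactly those below the two current tops. For each pair $H,H'$ it therefore suffices to search a directed graph on at most $|\cN|^2$ states. If every $\cN_H$ has at least three tops, not even the empty peeling is common.
\end{proof}

An observed child of $H$ with no children is a top of $\cN_H$. Hence the DAGs in Propositions 1--4 of \citet{guo} are unobstructed. For those graphs, their completeness and labeling assumptions give explicit conditions for global identification. Our conclusions are local and generic, but they apply to many more graphs.

\begin{example}[Shared, serially dependent proxies]
Let the observed variables form a chain $Y_0\to Y_1\to\dots\to Y_m$. Let the latent variables have no observed parents, follow any DAG, and affect arbitrary subsets of $\{Y_1,\dots,Y_m\}$. The scopes $\{Y_{i-1},Y_i\}$ are pairwise incomparable. The graph is therefore unobstructed exactly when each latent variable has at least three observed children. These may be the same three consecutive variables for all latent variables.
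\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,scale=0.85,
 o/.style={draw,circle,inner sep=1pt,minimum size=7mm},
 l/.style={o,fill=red!30}]
\node[l] (H) at (0,0) {$H$}; \node[l] (J) at (4.4,0) {$H'$};
\node[o] (Y1) at (-0.4,1.5) {$Y_1$}; \node[o] (Y2) at (0.9,2.3) {$Y_2$};
\node[o] (Z1) at (4.8,-1.5) {$Z_1$}; \node[o] (Z2) at (3.5,-2.3) {$Z_2$};
\node[o] (B) at (2.2,1) {$B$}; \node[o] (A) at (2.2,-1) {$A$};
\foreach \u/\v in {H/Y1,H/Y2,H/A,H/B,J/Z1,J/Z2,J/A,J/B,Y1/B,Y2/B,Z1/A,Z2/A}
 \draw[->] (\u)--(\v);
\node at (2.2,-3.1) {(a)};
\node[l] (G) at (8,0) {$H$};
\node[o] (W1) at (7.6,1.5) {$Y_1$}; \node[o] (W2) at (8.9,2.3) {$Y_2$};
\node[o] (B2) at (10.2,1) {$B$}; \node[o] (A2) at (10.2,-1) {$A$};
\foreach \u/\v in {G/W1,G/W2,G/A2,G/B2,W1/B2,W2/B2,B2/A2} \draw[->] (\u)--(\v);
\node at (9,-3.1) {(b)};
\end{tikzpicture}
\caption{Two obstructed graphs. Latent variables are shaded.}\label{fig:obs}
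\end{figure}

\begin{example}[An obstruction that needs two latent variables]
In Figure~\ref{fig:obs}(a), both $\cN_H$ and $\cN_{H'}$ have tops $A$ and $B$. Deleting $B$ from $\cN_H$ exposes the three tops $Y_1,Y_2,A$, and the graph without $H'$ is unobstructed. By symmetry, so is the graph without $H$. However, deleting $A$ leaves $\cN_H$ with one top, and deleting $B$ leaves $\cN_{H'}$ with one top. The empty peeling of the pair is stuck. By Appendix~\ref{app:nec}, when $K_H,K_{H'}\ge2$ a generic full-data law is not locally identified on any finite supports.
\end{example}

\begin{example}[An obstruction created by one edge]
In Figure~\ref{fig:obs}(b), the top $B$ is not removable, and deleting $A$ leaves one top. The graph is obstructed. Without the edge $B\to A$ it is unobstructed.
\end{example}

\section{Influence Functions}\label{sec:if}

Consider a target $\psi(\theta)=\sum_{\vec h}\int g\prod_{V\in W}f_V\,dx$, where $g(x,\vec h)$ is bounded and $W$ is any set of variables. This includes expectations of bounded functions of the full data. It also includes such expectations after an intervention on finite observed variables or on latent variables. For a regular $\eta\in\Theta$, let $\gamma_\eta\in\cT$ be the gradient of $\psi$ at $\eta$, and define
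\[
\varphi(\,\cdot\,;\eta)=\psi(\eta)+p_\eta^{-1}D_\eta\big(D_\eta^*p_\eta^{-1}D_\eta\big)^{-1}\gamma_\eta .
\]
Regularity makes the inverse bounded. Write $\eta_V$ and $\theta_V$ for the conditional densities of $V$ under $\eta$ and $\theta$, and put
\[
r(\eta,\theta)=\sum_{V\ne V'}\|\eta_V-\theta_V\|_4\,\|\eta_{V'}-\theta_{V'}\|_4 .
\]

\begin{thm}\label{thm:est}
\begin{enumerate}
\item[(a)] If $\theta$ is regular, $\varphi(\vec O;\theta)-\psi(\theta)$ is the efficient observed-data influence function.
\item[(b)] If $\eta$ is regular and differs from $\theta\in\Theta$ in at most one conditional density, then $\mathbb E_\theta[\varphi(\vec O;\eta)]=\psi(\theta)$.
\item[(c)] Let $\theta$ be regular, and let $\mathbb P_n$ average over $n$ independent draws from $p_\theta$. Let $\hat\eta\in\Theta$ be computed from an independent sample, with $\|\hat\eta-\theta\|_\infty=o_p(1)$ and $r(\hat\eta,\theta)=o_p(n^{-1/2})$. Then
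\[
\sqrt n\big\{\mathbb P_n\varphi(\vec O;\hat\eta)-\psi(\theta)\big\}\overset d\longrightarrow N\big(0,\operatorname{Var}_\theta\varphi(\vec O;\theta)\big).
\]
\end{enumerate}
\end{thm}

A proof is provided in Appendix~\ref{app:est}. The argument is the usual one for one-step estimators, and Theorem~\ref{thm:suff} supplies the regular parameters. Part (b) is the analogue of the two-out-of-three robustness in \citet{guo}. Part (c) assumes the nuisance rates, and also that $\hat\eta$ converges to the true parameter rather than to an observationally equivalent one.

\section{Conclusion}

Under Assumption~\ref{a:graph}, one criterion decides whether local identification and the conversion of influence functions are available for all numbers of latent states. Neither private proxies nor independence of the latent variables is needed. It remains open whether the finitely many alternatives in Corollary~\ref{cor:main} are always relabelings. We also do not treat arbitrary edges between latent variables, bidirected edges, or small observed supports.

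\appendix

\section{Appendix A}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) The summands of a score are orthogonal, so $\mathbb E_\theta[s^2]$ is comparable to $\|\delta\|_2^2$. Every continuous linear functional on $\cT$ therefore has the form $\delta\mapsto\mathbb E_\theta[\phi s]$. Also $\mathbb E_\theta[\varphi s]=\langle\varphi,D_\theta\delta\rangle$. So counterparts always exist exactly when $D_\theta^*$ is onto, that is, when $D_\theta$ is bounded below.

(b) The map $\theta\mapsto D_\theta$ is continuous in operator norm, which gives openness. If $p_{\theta+\delta}=p_\theta$ and $\|\delta\|_\infty\le1$, expanding the product gives $\|D_\theta\delta\|_2\le C\|\delta\|_\infty\|\delta\|_2$. For small $\|\delta\|_\infty$ this forces $\delta=0$.

(c) The irregular parameters form a proper algebraic subset $Z$. The Zariski closure of the image of $Z$ has dimension less than $\dim\Theta$, while the image of $\Theta$ has dimension $\dim\Theta$. The preimage of that closure is thus a proper algebraic subset. For $\theta$ outside it, every $\theta'$ with $p_{\theta'}=p_\theta$ is regular. By (b), these $\theta'$ form a discrete semialgebraic set, which is finite.
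\end{proof}

\section{Appendix B}\label{app:reduce}

We reduce Theorem~\ref{thm:suff} to a finite linear system.

\begin{lemma}\label{lem:color}
Let $\mathcal C$ be a finite nonempty set and $q\ge1$. For all large $N$ there is a map $\kappa:\mathbb Z_N^q\to\mathcal C$ with the following property. For every $z$ and every $c\in\mathcal C$, some $j\ne0$ satisfies $\kappa(z+j1_I)=c$ for all nonempty $I\subseteq\{1,\dots,q\}$.
\end{lemma}

\begin{proof}
Choose $\kappa$ uniformly at random. For fixed $z$, the points $z+j1_I$ are distinct. The property fails with probability at most $N^q|\mathcal C|(1-|\mathcal C|^{-2^q})^{N-1}$, which tends to zero.
\end{proof}

\paragraph{Colors.}
A \emph{color} of a factor $t$ is a list $\chi_t=(\chi_t^H)_{H\in\Lambda_t}$ with $\chi_t^H\in\{1,2,3\}^{K_H}$. We call $\chi_t^H$ an $H$-color. The \emph{neutral} color has all entries equal to one. Factors with empty scope are always neutral. For every other $t$, take a map $\kappa_t$ from $\mathbb Z_N^{F_t}$ to the colors of $t$ as in Lemma~\ref{lem:color}, with a common $N$.

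Put $n_0=\max(2,N^{|\cN|})$, and suppose for now that every observed variable is finite with at least $n_0$ values. For each observed $u$, fix a surjection from its values onto the tuples $(z_{u,t})_{t:\,u\in F_t}$ with entries in $\mathbb Z_N$. We call $z_{u,t}$ the \emph{share} of $u$ in $t$. An observed configuration $x$ gives $t$ the color $\chi_t(x)=\kappa_t((z_{u,t})_{u\in F_t})$.

\paragraph{Rest values.}
For observed $t$, let $\cA_t=\{t':t\in F_{t'}\subseteq F_t\}$. This set consists of $t$ and possibly some blocks later than $t$. Apply Lemma~\ref{lem:color} with $I$ a singleton. Given the shares of the parents of $t$ in the factors of $\cA_t$, some value of $t$ makes all these factors neutral. Fix such a value, depending only on those shares. When $t$ takes it, we say that $t$ is \emph{at rest}.

\paragraph{The limiting system.}
Given colors $\chi=(\chi_t)$, define
\[
E_H\phi=\frac{\sum_{h=1}^{K_H}w_H(h)\,\phi|_{h_H=h}}{\sum_{h=1}^{K_H}w_H(h)},
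\qquad w_H(h)=\prod_{t\in\cN_H}\chi_t^H(h).
\]
These operators commute. Write $E$ for their product. Write $E_{-H}$ or $E_{-\Lambda}$ for the product that omits $H$ or a set $\Lambda$. A \emph{null array} is a family $s_t(x_{F_t},h_{\Lambda_t})$, $t\in\cN$, such that:
\begin{enumerate}
\item[(N1)] $E\sum_ts_t(x,\cdot)=0$ at $\chi=\chi(x)$, for every $x$;
\item[(N2)] for observed $t$, $s_t=0$ whenever $t$ is at rest;
\item[(N3)] for a block $t$, $\sum_{h_t}s_t(x,h_t)\prod_{H\in t}\chi_t^H(h_H)=0$ at $\chi=\chi(x)$, for every $x$.
\end{enumerate}

\begin{lemma}\label{lem:null}
If $\cG$ is unobstructed, every null array is zero, for any choice of surjections and rest values.
\end{lemma}

Lemma~\ref{lem:null} is proved in Appendix~\ref{app:null}.

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
\emph{Finite variables.} For small $\epsilon>0$, define $\theta_\epsilon$ as follows. A latent $H$ in block $t$ has conditional law proportional to $\chi_t^H(x)$, whatever its latent parents. An observed $t$ takes each value other than its rest value with probability $\epsilon\prod_{H\in\Lambda_t}\chi_t^H(x)(h_H)$. The remaining mass goes to the rest value. As $\epsilon\to0$, conditional expectation given $\vec O=x$ converges to $E$ at $\chi=\chi(x)$.

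For $Q\subseteq\vec O$, let $\cT^Q$ be defined like $\cT$ with two changes. We require $\delta_V=0$ unless the scope of $V$, or of its block, contains $Q$. We drop the zero-sum constraint for $V\in Q$. Let $D_\theta^Q$ be the map on $\cT^Q$ given by the formula for $D_\theta$. We claim that $D^Q_{\theta_\epsilon}$ is injective for small $\epsilon$.

Use the coordinates $s_V=\delta_V/f_V$ and add them within each block. The summands are orthogonal, so no information is lost, and the sums satisfy (N3). For observed $t\notin Q$, the value of $s_t$ at rest is a linear combination of its other values with coefficients $O(\epsilon)$. Eliminating these values, we see that $p_{\theta_\epsilon}^{-1}D^Q_{\theta_\epsilon}$ converges as a linear map on a fixed space. An element $s$ of the kernel of the limit satisfies (N1), (N3), and (N2) for $t\notin Q$.

Give each variable in $Q$ a second copy of each of its values, with the same shares. Keep the rest values in the first copy. Let $\tilde s_t=s_t$ if all variables of $Q$ are in the second copy, and $\tilde s_t=0$ otherwise. Since $s_t=0$ unless $Q\subseteq F_t$, the family $\tilde s$ is a null array on the enlarged supports. Lemma~\ref{lem:null} gives $s=0$. So the limit is injective, and the claim follows.

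The entries of $D^Q_\theta$ are polynomials in $\theta$. Hence all the maps $D_\theta^Q$ are injective for generic $\theta$. The case $Q=\emptyset$ proves the theorem for finite variables.

\emph{Continuous variables.} Fix a grid with at least $n_0$ intervals for each continuous variable. Write such a variable as its interval together with its position in that interval. Functions of the position split into constants and the space $L_0^2$ of mean-zero functions. This gives an orthogonal decomposition
\[
\cT=\bigoplus_Q\cT^Q\otimes(L_0^2)^{\otimes Q},
\]
where $Q$ ranges over sets of continuous variables and $\cT^Q$ refers to the finite model on the grid. Functions of $x$ decompose in the same way. At a step parameter on this grid, $D_\theta=\bigoplus_QD_\theta^Q\otimes\mathrm{id}$, up to the constants that convert densities into probabilities. So a generic step parameter on the grid is regular. Step parameters on such grids are dense in $\Theta$, and openness follows from Proposition~\ref{prop:reg}(b).
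\end{proof}

\section{Appendix C}\label{app:null}

We prove Lemma~\ref{lem:null}. Throughout, $s$ is a null array.

\subsection{Varying the Colors Freely}

\begin{lemma}\label{lem:recolor}
For every configuration $x$ there are functions $\hat s_t^x(\chi,h_{\Lambda_t})$, linear in $s_t$, such that:
\begin{enumerate}
\item[(a)] $E\sum_t\hat s_t^x=0$ for all colors $\chi$;
\item[(b)] $\hat s_t^x$ depends on $x$ only through $x_{F_t}$, and on $\chi$ only through the colors of factors below $t$;
\item[(c)] $\hat s_t^x(\chi(x),\cdot)=s_t(x,\cdot)$;
\item[(d)] $\hat s_t^x(\chi,\cdot)=0$ if $t$ is observed and at rest in $x$, and $\chi_{t'}$ is neutral for all $t'\in\cA_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ have nonempty scope, and let $z\in\mathbb Z_N^{F_t}$ be the shares in $t$ under $x$. Write $[z]$ for a point mass. If $\kappa_t(z)=\chi_t$, put $\nu_t=[z]$. Otherwise take $j$ from Lemma~\ref{lem:color}, as a fixed function of $(t,z,\chi_t)$, and put
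\[
\nu_t=[z]-\bigotimes_{u\in F_t}\big([z_u]-[z_u+j]\big).
\]
In both cases the signed measure $\nu_t$ is supported on $\kappa_t^{-1}(\chi_t)$. Its marginal on every proper subset of $F_t$ is that of $[z]$.

For each observed $u$, choose a right inverse of its share map that depends only on $x_u$ and has $x_u$ in its image. An array of shares then determines a configuration. Let $\hat s_t^x$ be the integral of $s_t$ against $\bigotimes_{t'}\nu_{t'}$.

All configurations in the support have colors $\chi$, so integrating (N1) gives (a). If $t'\not\preceq t$, then $s_t$ involves only a proper subset of the shares in $t'$. We may then replace $\nu_{t'}$ by a point mass, which gives (b). Part (c) is immediate.

In (d), the measures $\nu_{t'}$ with $t'\in\cA_t$ are point masses, and $t$ holds no share in any other factor below $t$. After the replacement just described, the integration changes neither the value of $t$ nor its rest value. Now (N2) applies.
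\end{proof}

\subsection{Linear Algebra}

Functions of $y\in\{1,2,3\}^K$ have a basis of monomials with exponents in $\{-1,0,1\}$. For a function $\Phi(y,h)$ and states $h\ne k$, let $\sB^{hk}\Phi$ be the coefficient of $y_k/y_h$ in $\Phi(y,h)-\Phi(y,k)$. It vanishes if $\Phi$ does not depend on $y$, or does not depend on the state. We write $\sB_t^{hk}$ when $y=\chi_t^H$ and the state is that of $H$.

\begin{lemma}\label{lem:lin}
\begin{enumerate}
\item[(a)] Let $c\in\cN_J$ have nonempty scope. If $\phi$ does not depend on $\chi_c^J$ and $E_J\phi=0$ for all values of $\chi_c^J$, then $\phi=0$.
\item[(b)] Let all $\ell_h>0$, and suppose that $\sum_h\ell_hy_hy_h'\{\Phi(y,h)+\Phi'(y',h)\}=0$ for all $y,y'\in\{1,2,3\}^K$. Then there are matrices $X,X'$ with
\[
\Phi(y,h)=\sum_kX_{hk}\frac{y_k}{y_h},\qquad
\Phi'(y',h)=\sum_kX'_{hk}\frac{y'_k}{y'_h},\qquad
\ell_hX_{hk}+\ell_kX'_{kh}=0 .
\]
For $h\ne k$, we have $X_{hk}=\sB^{hk}\Phi$ and $X'_{hk}=\sB^{hk}\Phi'$.
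\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{1,2,3\}^K$ spans $\mathbb R^K$, which gives (a). In (b), $\sum_h\ell_hy'_h\,y_h\Phi(y,h)$ is linear in $y$ for every $y'$. Hence each $y_h\Phi(y,h)$ is linear in $y$, and likewise for $\Phi'$. Compare the coefficients of $y'_hy_k$ to finish.
\end{proof}

Below, some colors will be \emph{frozen} at neutral while the others remain \emph{active}. For a latent $J$, let $\cS_t^J$ be the space of functions of the $J$-colors of factors below $t$, and also of $h_J$ if $J\in\Lambda_t$.

\begin{lemma}\label{lem:meet}
Let $a,b$ be incomparable factors, with no color below either of them frozen. Let $\phi\in\cS_a^J$ and $\phi'\in\cS_b^J$ satisfy $E_J\phi=E_J\phi'$ for all values of the active colors. This common function lies in $E_J(\cS_a^J\cap\cS_b^J)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $J\notin\Lambda_a\cap\Lambda_b$;
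\item[(ii)] for some $c\in\cN_J$ with nonempty scope, $\chi_c^J$ is active and neither $\phi$ nor $\phi'$ depends on it.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), Lemma~\ref{lem:lin}(a) gives $\phi=\phi'$. In case (i), say $J\notin\Lambda_a$, so that $E_J\phi=\phi$. If also $J\notin\Lambda_b$, then $\phi=\phi'$. Otherwise let $c\in\cN_J$ be below $a$ but not below $b$. Apply Lemma~\ref{lem:lin}(b) with $y=\chi_c^J$, $y'=\chi_b^J$, $\Phi=\phi$ and $\Phi'=-\phi'$. Since $\phi$ does not depend on $h_J$, the matrix $X$ is diagonal. So $\phi$ does not depend on $\chi_c^J$. This holds for every such $c$, and hence $\phi\in\cS_a^J\cap\cS_b^J$.
\end{proof}

\subsection{Following a Peeling}

Suppose that $s\ne0$, and let $d$ be the last factor with $s_d\ne0$. In this subsection $d$ is observed, and $H\in\Lambda_d$ is such that $d$ is the last member of $\cN_H$. In particular, $d$ is a top of $\cN_H$.

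Given a peeling $U$ of $H$, we freeze the colors of all factors whose scope meets $U$. We use configurations $x$ in which every member of $U$ is at rest. Lemma~\ref{lem:recolor}(d) then gives $\hat s_t^x=0$ for $t\in U$. We also note:
\begin{equation}\label{eq:active}
\text{if $U$ is a peeling of $J$, no member of $\cN_J\setminus U$ has a scope that meets $U$.}
\end{equation}
Indeed, when $t$ is removed, each remaining member is either below the other top, whose scope omits $t$, or strictly below $t$ and thus earlier than $t$. So the colors of the remaining members, and of all factors below them, stay active.

The \emph{kept top} of $U$ is $d$ if $U$ is empty. Otherwise it is the top that was not removed at the last step.

\begin{lemma}\label{lem:two}
Let $U$ be a peeling of $H$, at rest in $x$, with kept top $a$. Let $b$ be any other top of $\cN_H\setminus U$, and put $\ell_h=\prod_{t\in\cN_H\setminus\{a,b\}}\chi_t^H(h)$. For $h\ne k$ and all values of the active colors,
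\begin{equation}\label{eq:two}
\ell_h\,E_{-H}\sB_a^{hk}\hat s_a^x+\ell_k\,E_{-H}\sB_b^{kh}\hat s_b^x=0 .
\end{equation}
If $U$ is empty and all $E_{-H}\sB_d^{hk}\hat s_d^x$ vanish, then $E_{-H}\hat s_d^x$ does not depend on $\chi_d^H$.
\end{lemma}

\begin{proof}
Put $\phi_t=E_{-H}\hat s_t^x$ and $\tau=\sum_{t\notin\cN_H}\phi_t$. The function $\tau$ does not depend on $h_H$. With $y=\chi_a^H$ and $y'=\chi_b^H$, Lemma~\ref{lem:recolor}(a) reads
\[
\sum_h\ell_hy_hy'_h\Big\{\sum_{t\in\cN_H\setminus U}\phi_t(h)+\tau\Big\}=0 .
\]
In the inner sum, only $\phi_a$ depends on $y$ and only $\phi_b$ depends on $y'$.

Say that $\tau$ \emph{splits} if $\tau=\tau_1+\tau_2$, where neither term depends on $h_H$, $\tau_1$ does not depend on $y'$, and $\tau_2$ does not depend on $y$. In that case Lemma~\ref{lem:lin}(b) applies with $\Phi=\phi_a+\tau_1$. For $h\ne k$ it gives $X_{hk}=\sB_a^{hk}\phi_a$ and $X'_{hk}=\sB_b^{hk}\phi_b$, and hence \eqref{eq:two}. Since $X_{11}+X'_{11}=0$, it also gives
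\[
\tau=-\sum_{t\in\cN_H\setminus U}\phi_t(1)+\sum_{k\ne1}\Big(\frac{y_k}{y_1}\sB_a^{1k}\phi_a+\frac{y'_k}{y'_1}\sB_b^{1k}\phi_b\Big).
\]
If $a$ and $b$ are the only tops, this writes $\tau$ as a sum of two terms. One involves only the $H$-colors below $a$, and the other only the $H$-colors below $b$.

We show by induction on the length of $U$ that $\tau$ splits. If $U$ is empty, $\tau$ does not depend on $\chi_d^H$, because all scores later than $d$ vanish. Otherwise let $t$ be the last member of $U$. The shorter peeling is also at rest in $x$, and its only tops are $a$ and $t$. By the previous paragraph, $\tau=\tau_1+\tau_2$, where $\tau_1$ involves only the $H$-colors below $a$ and $\tau_2$ only those below $t$. As $b\not\preceq a$ and $a\not\preceq t$, this is a splitting.

For the last assertion, take $\tau_1=0$. Then $X$ is diagonal, so $\phi_d$ does not depend on $y$.
\end{proof}

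\begin{lemma}\label{lem:peel}
If $\cG$ is unobstructed, then $\hat s_d^x$ does not depend on $\chi_d^H$, for any $x$.
\end{lemma}

\begin{proof}
Suppose otherwise. We construct peelings of $H$ of every length, which is impossible.

A \emph{$J$-section} of a function of the active colors is obtained by fixing all colors other than the $J$-colors. At each stage we have a peeling $U$ with kept top $a$, a configuration $x$ with $U$ at rest, and states $h\ne k$. The function $\Psi=E_{-H}\sB_a^{hk}\hat s_a^x$ of the active colors will satisfy two conditions.
\begin{enumerate}
\item[(I1)] $\Psi\ne0$, and $\cN_H\setminus U$ has at least two tops.
\item[(I2)] For each $J\ne H$, one of two alternatives holds. Either $U$ is a peeling of $J$ in which $J$ has the same two tops as $H$ before each step, or every $J$-section of $\Psi$ equals $E_J\phi$ for some $\phi\in\cS_a^J$ that does not depend on $\chi_a$.
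\end{enumerate}

\emph{Start.} Take $U$ empty, so that (I2) holds. For $J\ne H$, the operator $E_J$ is injective on $\cS_d^J$. This is clear if $J\notin\Lambda_d$. Otherwise $\cN_J$ has at least two tops, so one of them is not below $d$, and Lemma~\ref{lem:lin}(a) applies. Hence $E_{-H}\hat s_d^x$ depends on $\chi_d^H$ for some $x$. The last assertion of Lemma~\ref{lem:two} supplies $h\ne k$ with $\Psi\ne0$.

\emph{There are exactly two tops.} Given a stage, let $b\ne a$ be a top of $\cN_H\setminus U$. By \eqref{eq:two},
\[
\Psi':=E_{-H}\sB_b^{kh}\hat s_b^x=-(\ell_h/\ell_k)\Psi .
\]
If there were a third top $c$, then $\ell_h/\ell_k$ would vary with the active color $\chi_c^H$, while $\Psi$ and $\Psi'$ would not. This would force $\Psi=0$. So the tops are exactly $a$ and $b$.

\emph{The other latent variables.} Call $J$ \emph{tied} if $U$ is a common peeling of $H$ and $J$. In particular, $H$ is tied. We claim:
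\begin{equation}\label{eq:sections}
\text{if $J$ is not tied, all $J$-sections of $\Psi$ and $\Psi'$ lie in }E_J(\cS_a^J\cap\cS_b^J).
\end{equation}
The ratio $\ell_h/\ell_k$ involves only $H$-colors. So each such section equals $E_J\phi=E_J\phi'$ with $\phi\in\cS_a^J$ and $\phi'\in\cS_b^J$. If $J\notin\Lambda_a\cap\Lambda_b$, use Lemma~\ref{lem:meet}(i). Now let $J\in\Lambda_a\cap\Lambda_b$.

Under the first alternative of (I2), the set of tops of $\cN_J\setminus U$ is not $\{a,b\}$, since $J$ is not tied. Some $c\in\cN_J\setminus U$ is then below neither $a$ nor $b$. Its color is active by \eqref{eq:active}, and Lemma~\ref{lem:meet}(ii) applies. Under the second alternative, Lemma~\ref{lem:meet}(ii) applies with $c=a$. This proves \eqref{eq:sections}.

\emph{Choosing a top to remove.} Some removable top can be deleted so that every tied latent variable keeps at least two tops. If not, choose for each removable top a tied latent variable that it leaves with one top. At most two variables are chosen, and $U$ is a stuck common peeling for them. This contradicts the assumption on $\cG$.

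After interchanging $(a,h,\Psi)$ and $(b,k,\Psi')$ if necessary, we may call this top $b$. Append $b$ to $U$. Put the members of the new $U$ at rest in topological order, leaving the other coordinates of $x$ unchanged. By \eqref{eq:active}, $x_{F_a}$ is unchanged, and so is $\hat s_a^x$. The new $\Psi$ is therefore the old $\Psi$ with more colors frozen.

\emph{The new function is nonzero.} Freeze the colors one latent variable $J$ at a time. It suffices to show that a nonzero $J$-section remains nonzero. No color below $a$ is frozen, which settles the case $J=H$.

Suppose that $J\ne H$ is tied. A section is $E_J\phi$ with $\phi\in\cS_a^J$. By the choice of $b$, the new $\cN_J\setminus U$ has a top $c\ne a$. Its color stays active by \eqref{eq:active}, and $\phi$ does not depend on it. Lemma~\ref{lem:lin}(a) applies.

Suppose that $J$ is not tied. By \eqref{eq:sections}, a section is $E_J\phi$ with $\phi\in\cS_a^J\cap\cS_b^J$. If $J\notin\Lambda_a$, it equals $\phi$ and is unaffected. If $J\in\Lambda_a$, Lemma~\ref{lem:lin}(a) applies with $c=a$, because $a\not\preceq b$.

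Thus (I1) holds at the new stage. The tied variables satisfy the first alternative of (I2). The others satisfy the second, by \eqref{eq:sections}. The construction therefore never stops.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}

\begin{proof}
Suppose that $s\ne0$, and let $d$ be the last factor with $s_d\ne0$. For each $H\in\Lambda_d$, let $c$ be the last member of $\cN_H$. It is observed, because $\cN_H$ has at least two tops. No $\hat s_t^x$ depends on $\chi_c^H$. If $c$ is later than $d$, this follows from Lemma~\ref{lem:recolor}(b). If $c=d$, it follows from Lemma~\ref{lem:recolor}(b) and Lemma~\ref{lem:peel}. Applying Lemma~\ref{lem:lin}(a) once for each $H\in\Lambda_d$ gives
\begin{equation}\label{eq:last}
\hat s_d^x=-E_{-\Lambda_d}\sum_{t\text{ before }d}\hat s_t^x
\qquad\text{for all }x,\ \chi\text{ and }h_{\Lambda_d}.
\end{equation}

If $d$ is a block, the right side does not depend on $h_{\Lambda_d}$. By Lemma~\ref{lem:recolor}(c), neither does $s_d$. Then (N3) gives $s_d=0$.

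If $d$ is observed, the right side does not depend on $x_d$. It also does not depend on the colors of factors in $\cA_d$. These colors are not arguments of the summands, and $\chi_d$ does not enter $E_{-\Lambda_d}$. A block in $\cA_d$ is later than $d$, so its members do not occur in the summands and their operators $E_J$ act trivially. We may therefore put $d$ at rest and make these colors neutral. Lemma~\ref{lem:recolor}(d) shows that both sides of \eqref{eq:last} vanish identically, so $s_d=0$.

Both cases contradict the choice of $d$.
\end{proof}

\section{Appendix D}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(a) Write $f_t$ for the conditional density of a factor $t$. For fixed $x$, regard it as a vector indexed by the joint states of $L$. Products and quotients of vectors are entrywise.

\emph{One top.} Suppose that $\cN_H$ has a single top $d$, and take $L=\{H\}$. If $d$ is the block, then $H$ has no observed children and $p_\theta$ does not depend on $f_H$. Otherwise $\sigma=\prod_{t\in\cN_H\setminus\{d\}}f_t$ is a function of the observed parents of $d$. Take $\xi=(\sigma_2,-\sigma_1,0,\dots,0)^\top$ and a nonzero function $c(x_d)$ with sum zero. Replacing $f_d$ by $f_d+\epsilon c\,\xi$ leaves $p_\theta$ unchanged.

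\emph{A stuck peeling.} Let $U$ be a stuck common peeling with final tops $a$ and $b$, where $a$ is the later one. Name the latent variables so that deleting $a$ leaves $\cN_H\setminus U$ with the single top $b$. If $b$ is removable, let $H'$ be a member of the pair for which deleting $b$ leaves the single top $a$. If $b$ is not removable, put $H'=H$. Take $L=\{H,H'\}$.

At each step of the peeling, the new top is below the one just removed. So $U\cup\{a,b\}$ is the union of two chains
\[
a=a_1\prec\dots\prec a_m,\qquad b=b_1\prec\dots\prec b_q
\]
in $\cN_H\cap\cN_{H'}$. Put $S=F_a\cap F_b$. By \eqref{eq:active} and the removability of $a$, no member of either chain lies in $S$, except possibly $b$.

Call the other members of $\cN_H\cup\cN_{H'}$ \emph{lower}. Let $\beta_0$ be the product of the lower densities in $\cN_H$. It is a function of $x_{F_b}$. Let $\alpha_0$ be the product of the remaining lower densities, with the empty product equal to one. It is a function of $x_{F_a}$ and does not depend on $h_H$. Put
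\[
\alpha_j=\alpha_0\prod_{i\le j}f_{a_i},\qquad \beta_j=\beta_0\prod_{i\le j}f_{b_i}.
\]
Then $p_\theta$ equals $\alpha_m^\top\beta_q$ times densities that do not involve $L$.

Fix $\rho\ne0$ orthogonal to all vectors that do not depend on $h_H$. Choose a vector function $\xi(x_S)$, not identically zero, as follows.
\begin{itemize}
\item If $b$ is a block, take any nonzero constant.
\item If $b$ is observed and $b\in F_a$, impose the support condition of the theorem on $b$. By counting equations, there is a nonzero $c(x_b)$ with $\sum_{x_b}c(x_b)f_b(x_b\mid\,\cdot\,,H=1)=0$ for all values of the observed parents. Take $\xi=c(x_b)e_1$.
\item If $b$ is removable, let $\sigma$ be the product of the lower densities in $\cN_H\cap\cN_{H'}$. It is a function of $x_S$, and $\beta_0/\sigma$ does not depend on $h_{H'}$. Take $\xi=\rho'/\sigma$, where $\rho'\ne0$ is orthogonal to all vectors that do not depend on $h_{H'}$.
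\end{itemize}
In the last two cases, $\sum_{x_b}\xi^\top\beta_1=0$.

For $j\ge1$ and small $\epsilon$, define
\[
\beta_j'=(I+\epsilon\rho\xi^\top)\beta_j,\qquad
\alpha_j'=(I+\epsilon\xi\rho^\top)^{-1}\alpha_j,
\]
and put $\alpha'_0=\alpha_0$ and $\beta_0'=\beta_0$. Summing $\alpha_j'$ over $x_{a_j}$ gives $\alpha'_{j-1}$. For $j=1$ this uses $\rho^\top\alpha_0=0$. Similarly, summing $\beta_j'$ over $x_{b_j}$ gives $\beta'_{j-1}$ whenever $b_j$ is observed. If $b$ is a block, there are no lower factors, and the entries of $\beta_1'$ sum to one because those of $\rho$ sum to zero.

Hence $f'_{a_j}=\alpha_j'/\alpha'_{j-1}$ and $f'_{b_j}=\beta'_j/\beta'_{j-1}$ are positive conditional densities with the correct arguments. Since $\alpha_m'^{\top}\beta_q'=\alpha_m^\top\beta_q$, the observed-data law is unchanged. The derivative of $\alpha_1'$ at $\epsilon=0$ is $-\xi\rho^\top\alpha_1$, which is nonzero for generic $\theta$.

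In all cases a generic $\theta$ lies on a curve as claimed, whose nonzero tangent is in the kernel of $D_\theta$. The regular set is open, so it is empty.

(b) Step parameters on grids that satisfy the support condition are dense in $\Theta$, since a grid can be refined in one variable. By (a), none of them is regular. Again the regular set is open, so it is empty.
\end{proof}

\section{Appendix E}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Since $\int D_\eta\delta\,dx=0$ for all $\delta\in\cT$, the definition of $\varphi$ gives
\begin{equation}\label{eq:grad}
\int\varphi(x;\eta)p_\eta\,dx=\psi(\eta),\qquad
\int\varphi(x;\eta)D_\eta\delta\,dx=\langle\gamma_\eta,\delta\rangle .
\end{equation}
Thus $\varphi(\cdot\,;\eta)-\psi(\eta)$ is an influence function at $\eta$. It is also an observed-data score, so it is the efficient one. This proves (a).

Expand $R=\int\varphi(x;\eta)p_\theta\,dx-\psi(\theta)$ in the differences $\delta_V=\theta_V-\eta_V$. By \eqref{eq:grad}, the constant and linear terms vanish. Both $p_\theta$ and $\psi(\theta)$ are affine in each conditional density. Every remaining term therefore contains $\delta_V\delta_{V'}$ for some $V\ne V'$, which proves (b). H\"older's inequality also gives
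\[
|R|\le C\{1+\|\varphi(\cdot\,;\eta)\|_2\}\,r(\eta,\theta),
\]
where $C$ is bounded as long as $\eta$ and $\theta$ are uniformly bounded.

For (c), $\hat\eta$ is regular with probability tending to one, by Proposition~\ref{prop:reg}(b). The map $\eta\mapsto\varphi(\cdot\,;\eta)$ is continuous into $L^2$ on the regular set. Write
\[
\mathbb P_n\varphi(\cdot\,;\hat\eta)-\psi(\theta)
=(\mathbb P_n-\mathbb E_\theta)\varphi(\cdot\,;\theta)
+(\mathbb P_n-\mathbb E_\theta)\{\varphi(\cdot\,;\hat\eta)-\varphi(\cdot\,;\theta)\}+R,
\]
with $R$ evaluated at $\eta=\hat\eta$. The second term is $o_p(n^{-1/2})$ by Chebyshev's inequality conditional on $\hat\eta$. The third is $o_p(n^{-1/2})$ by the bound above. The central limit theorem applied to the first term completes the proof.
\end{proof}

\end{document}
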